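# A deformation theorem for relaxed non-convex variational problems with generic lower order terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coercive vectorial integral functionals are studied without any convexity assumption. The integrand is continuously differentiable in the state and its gradient, has $p$-growth, and increases radially for large gradients. Such functionals need not satisfy the Palais–Smale condition, even if they are polyconvex. In two or more variables, a deformation theorem is nevertheless proved for a residual set of lower order perturbations. If an open interval contains no energy of a Young measure satisfying the Euler equation and the Weierstrass condition, then the sublevel sets do not change their homotopy type across it. For these perturbations every minimax value, of any dimension, is therefore a limit of such energies. If the integrand is quasiconvex, the measures give weak solutions of the Euler–Lagrange system. In the scalar case minimax values are attained without perturbation.

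*Keywords:* Young measures; Weierstrass condition; Quasiconvexity; Minimax principle; Palais–Smale condition

## Introduction

A non-convex integral functional need not attain its infimum, but under the usual growth conditions its extension to Young measures does. A minimizing measure satisfies an averaged Euler equation and a Weierstrass condition (cf. Refs. [1,2]). For scalar problems, Mach [3] compared this Euler–Weierstrass system with other sets of optimality conditions and proved it equivalent to the conditions of Demoulini [4]. He also exhibited a solution which is not a minimizer [3, Example 12]. This suggests the question studied here. Can the Euler–Weierstrass system play the role of the equation $\Phi'(u)=0$ in critical point theory, so that a change in the topology of the sublevel sets produces a solution?

For vector-valued maps the question is difficult even if the integrand is quasiconvex, when minimizers need no relaxation. The Palais–Smale condition is usually derived from monotonicity or strict quasimonotonicity (cf. Ref. [5]). It does not follow from polyconvexity, and the Euler–Lagrange system of a strongly quasiconvex integrand can have a very large set of irregular solutions [6]. Ball [7] asks for general methods which produce equilibria other than global minimizers. The closest existence results known to me use a convex principal part [8], a particular double-well integrand [9], or bifurcation from explicit solutions [10].

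The main result, Theorem 8, answers the question for generic lower order terms. It concerns coercive problems in $n\ge2$ variables whose integrands satisfy the conditions (2)–(5) below. A term $g(x,u)$ with bounded $u$-derivatives up to order $n-1$ is added. For a residual set of $g$, the sublevel sets keep their homotopy type across any open interval which contains no energy of a solution. No convexity of any kind is required, and all homotopy groups are covered. A generic minimax principle and generic multiplicity results follow. Without perturbation, minimax values are attained by measures satisfying Demoulini's conditions. These imply the Weierstrass condition in the scalar case, but not for systems.

The proof rests on a comparison of scales. Oscillations of size $\rho$ in $L^1$ which waste a fixed amount of energy can be removed one small cube at a time, across an energy barrier of order $\rho^n$. A small lower order term acts on the same oscillations at the larger order $\rho^{n-1/2}$. An induction on the dimension of the homotopy groups, carried out for an open set of perturbations at once, exploits this gap.

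Several tools are borrowed. Modifying a family in disjoint small regions follows Pitts' work on minimal surfaces [11]. The extension over skeleta is the classical one from selection theory [12]. The persistence of topologically essential levels under perturbation is used as in Degiovanni and Lancelotti [13], and generic multiplicity results for semilinear equations go back to Bahri [14].

For systems I do not prove that a generic minimax value is itself the energy of a solution, only that it is a limit of such energies. No regularity of the solutions is claimed. The growth conditions exclude the constraint $\det\nabla u>0$.

## 1. Relaxation of the vectorial variational problem

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $\Gamma\subset\partial\Omega$ a possibly empty measurable set, $1<p<\infty$, and $u_D\in W^{1,p}(\Omega;\mathbb R^m)$. Consider

$$\Phi(u):=\int_\Omega F(x,u,\nabla u)\,dx,\qquad u\in X:=\{u\in W^{1,p}(\Omega;\mathbb R^m);\ u=u_D\text{ on }\Gamma\}.\tag{1}$$

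The linear space parallel to $X$ is denoted by $X_0$, the $W^{1,p}$-norm by $\|\cdot\|$, and the $L^q$-norm by $\|\cdot\|_q$. The integrand $F(x,u,s)$ is measurable in $x$ and of class $C^1$ in $(u,s)$. Throughout, it is assumed that for some $c_1,C>0$

$$c_1|s|^p-C(1+|u|^p)\le F\le C(1+|u|^p+|s|^p),\tag{2}$$

$$|F_u|+|F_s|\le C(1+|u|+|s|)^{p-1},\tag{3}$$

$$F_s\cdot s\ge c_1|s|^p-C(1+|u|^p),\tag{4}$$

$$\Phi(u)\ge c_1\|u\|^p-C\quad\text{on }X.\tag{5}$$

Then $\Phi$ is of class $C^1$ and Lipschitz on bounded sets.

A sequence $v_k\in X$ *generates the pair* $(u,\nu)$ if $v_k\rightharpoonup u$ in $W^{1,p}$ and $\nabla v_k$ generates the Young measure $\nu=\{\nu_x\}_{x\in\Omega}$. Only pairs obtained in this way are considered. For an integrand $h$ write
$$h[v]:=h(x,v,\nabla v),\qquad \langle\nu_x,h\rangle:=\int h(x,u(x),s)\,\nu_x(ds).$$
With $F^{qc}$ the quasiconvex envelope in $s$, put
$$\tilde\Phi(u,\nu):=\int_\Omega\langle\nu_x,F\rangle\,dx,\qquad \bar\Phi(u):=\int_\Omega F^{qc}[u]\,dx .$$
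The following facts are standard. Boundary values are adjusted by the usual cut-off in a thin layer.

**Theorem 1** (cf. Refs. [15–19]).

(i) *Every bounded sequence in $X$ has a subsequence which generates a pair. If $v_k$ generates $(u,\nu)$, $h$ is a Carathéodory integrand, and the negative parts of $h[v_k]$ are equi-integrable, then $\liminf\int h[v_k]\,dx\ge\int\langle\nu_x,h\rangle\,dx$. If $h[v_k]$ is equi-integrable, it converges weakly in $L^1$ to $\langle\nu_x,h\rangle$.*

(ii) *If $v_k$ generates $(u,\nu)$, then along a subsequence there are $z_k\in X$ generating the same pair, with $|\nabla z_k|^p$ equi-integrable and $|\{z_k\ne v_k\}|\to0$.*

(iii) *For fixed $u$, the measures $\nu$ form a convex set. Almost every $\nu_x$ has barycenter $\nabla u(x)$ and satisfies Jensen's inequality for quasiconvex functions of $p$-growth. Thus $\langle\nu_x,F\rangle\ge F^{qc}[u]$ a.e., and equality holds a.e. for some $\nu$. The integrand $F^{qc}$ is Carathéodory, and $\bar\Phi$ is the sequentially weakly lower semi-continuous envelope of $\Phi$.*

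In particular, each $w\in X$ has a *recovery sequence* $r_k\in X$. This means that $r_k\rightharpoonup w$, the functions $|\nabla r_k|^p$ are equi-integrable, and $F[r_k]\rightharpoonup F^{qc}[w]$ in $L^1$. Translating recovery sequences shows that $\bar\Phi$ is Lipschitz on bounded sets. Put
$$X^c:=\{u\in X;\ \Phi(u)<c\},\qquad Z^c:=\{u\in X;\ \bar\Phi(u)\le c\},$$
$$B(w,\rho):=\{u\in X;\ \|u-w\|_1<\rho\}.$$
By (5), $Z^c$ is compact in $L^1$. Although the balls are taken in $L^1$, all maps and homotopies into $X$ are continuous in the $W^{1,p}$-norm.

## 2. Optimality conditions at minimax levels

A pair $(u,\nu)$ is called a *solution* if it satisfies the Euler equation and the Weierstrass condition

$$\int_\Omega\big(\langle\nu_x,F_s\rangle\cdot\nabla\varphi+\langle\nu_x,F_u\rangle\cdot\varphi\big)\,dx=0\quad\text{for all }\varphi\in X_0,\tag{6}$$

$$\langle\nu_x,F\rangle=F^{qc}(x,u(x),\nabla u(x))\quad\text{for a.a. }x\in\Omega.\tag{7}$$

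Its energy $\tilde\Phi(u,\nu)$ is called a *critical value*. For the scalar Dirichlet problem, (6) and (7) are the conditions (15)–(17) of Ref. [3], with multiplier $\lambda=\langle\nu_x,F_s\rangle$.

**Lemma 2.** *If $F$ is quasiconvex in $s$ and $(u,\nu)$ is a solution, then $\Phi'(u)=0$ and $\Phi(u)=\tilde\Phi(u,\nu)$.*

**Proof.** For a.a. $x$, the function
$$(b,A)\mapsto\int F(x,u+b,s+A)\,\nu_x(ds)-F(x,u+b,\nabla u+A)$$
is non-negative by Theorem 1(iii), and it vanishes at the origin by (7). Its derivative there is zero, so (6) is the equation $\Phi'(u)=0$. □

The next lemma excludes concentrations. For $\rho>0$, let $|\Phi'(v)|_\rho$ be the norm of $\Phi'(v)$ dual to the equivalent norm $\|\varphi\|+\|\varphi\|_1/\rho$ on $X_0$. Let $\pi(z,t)$ be the projection of $z\in\mathbb R^m$ onto the closed ball of radius $t\ge0$ about the origin. It is 1-Lipschitz in each variable.

**Lemma 3.** *Let $v_k$ be bounded in $X$, and let $w\in X$. If $\|v_k-w\|_1\le2\rho_k\to0$ and $|\Phi'(v_k)|_{\rho_k}\to0$, then $|\nabla v_k|^p$ is equi-integrable along a subsequence.*

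**Proof.** Take $z_k$ from Theorem 1(ii). Choose $\Lambda_k\to\infty$ with $\Lambda_k\rho_k\to0$ and $\Lambda_k|\{z_k\ne v_k\}|\le1$. Put
$$y_k:=w+\pi(z_k-w,\Lambda_k\rho_k),\qquad\varphi_k:=v_k-y_k\in X_0.$$
Then $|\nabla y_k|^p$ is equi-integrable, and $\varphi_k$ vanishes outside
$$E_k:=\{z_k\ne v_k\}\cup\{|v_k-w|>\Lambda_k\rho_k\}.$$
Since $|E_k|\le3/\Lambda_k$, it follows that $\|\varphi_k\|_1\le5\rho_k$. Hence $\Phi'(v_k)\varphi_k\to0$. On the other hand, $\varphi_k\to0$ and $v_k\to w$ in $L^p$, so (3) and (4) give
$$\Phi'(v_k)\varphi_k\ge c_1\int_{E_k}|\nabla v_k|^p\,dx-o(1).$$
The integral therefore tends to zero, while $\nabla v_k=\nabla y_k$ a.e. outside $E_k$. □

The following three lemmas describe the sublevel sets near a point of $Z^c$. The first allows a small increase of the energy.

**Lemma 4.** *Let $\bar\Phi(w)\le c$ and $\varepsilon>0$. For small $\delta>0$, the set $X^{c+\delta}\cap B(w,\delta)$ is non-empty and can be contracted to a point within $X^{c+\varepsilon}\cap B(w,\varepsilon)$.*

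**Proof.** Let $r_k$ be a recovery sequence for $w$. Its existence shows that the sets $A_k:=X^{c+1/k}\cap B(w,1/k)$ are non-empty. By (5) and Rellich's theorem, there are $\ell_k\to0$ with
$$\sup_{v\in A_k}\|v-r_k\|_p/\ell_k\to0.$$
Put $\chi_t(x):=\min\{1,(t-x_1)_+/\ell_k\}$. As $t$ runs through a sufficiently long fixed interval, the map $v\mapsto v+\chi_t(r_k-v)$ contracts $A_k$ to $r_k$. For large $k$ it stays in $B(w,\varepsilon)$.

It remains to show that $\limsup\Phi(u_k)\le c$ for $u_k:=v_k+\chi_{t_k}(r_k-v_k)$, whenever $v_k\in A_k$ and $t_k\to t$. By (4), $F$ increases along rays in the region $|s|\ge C(1+|u|)$. Together with (2), this gives
$$F(x,u,\lambda s)\le F(x,u,s)+C(1+|u|^p),\qquad0\le\lambda\le1.$$
In the strip $S_k:=\Omega\cap\{t_k-\ell_k<x_1<t_k\}$, both $u_k-v_k$ and $\nabla u_k-(1-\chi_{t_k})\nabla v_k$ tend to zero in the $L^p$-norm. By (3) and Hölder's inequality,
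$$\int_{S_k}F[u_k]\,dx\le\int_{S_k}F[v_k]\,dx+o(1).$$
In $D_k:=\Omega\cap\{x_1<t_k-\ell_k\}$ one has $u_k=r_k$, and Theorem 1 gives
$$\lim\int_{D_k}F[r_k]\,dx=\int_{\Omega\cap\{x_1<t\}}F^{qc}[w]\,dx\le\liminf\int_{D_k}F[v_k]\,dx.$$
Elsewhere $u_k=v_k$. Thus $\Phi(u_k)\le\Phi(v_k)+o(1)$. □

**Lemma 5.** *Let $\bar\Phi(w)=c$, let no pair $(w,\nu)$ be a solution, and let $\varepsilon>0$. For small $\delta>0$, the set $X^c\cap B(w,\delta)$ is non-empty and can be contracted to a point within $X^c\cap B(w,\varepsilon)$.*

**Proof.** Let $K\subset X_0^*$ be the intersection of the weak closures of the sets $\Phi'(X^{c+\delta}\cap B(w,\delta))$, $\delta>0$. It is weakly compact. The weak topology is metrizable on bounded subsets of $X_0^*$. By Theorem 1, $K$ therefore consists exactly of the left-hand sides of (6) for the pairs $(w,\nu)$ satisfying (7). So $K$ is convex and does not contain zero.

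By separation and reflexivity there is $\varphi\in X_0$ with $e(\varphi)\le-2$ for all $e\in K$. After decreasing $\varepsilon$,
$$\Phi'(v)\varphi\le-1\quad\text{on }X^{c+\varepsilon}\cap B(w,\varepsilon).$$
Fix $t_0>0$ with $t_0\|\varphi\|_1<\varepsilon/3$. Then
$$\Phi(v+t\varphi)\le\Phi(v)-t\quad\text{for }v\in X^{c+\varepsilon}\cap B(w,\varepsilon/3),\ 0\le t\le t_0.$$
Applied to a recovery sequence, this proves non-emptiness and $\bar\Phi(w+t_0\varphi)\le c-t_0$. The translation deforms $X^c\cap B(w,\delta)$ into $X^{c-t_0}\cap B(w+t_0\varphi,\delta)$. Apply Lemma 4 at $w+t_0\varphi$, with level $c-t_0$ and tolerance $\min\{t_0,\varepsilon/3\}$. □

The difficult case is $\bar\Phi(w)<c$. Functions near $w$ with energy close to $c$ may then oscillate in a way which no infinitesimal variation improves. The next lemma bounds the energy needed to remove such oscillations, for a whole family at once.

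**Lemma 6.** *Let $\bar\Phi(w)<c$, $N\in\mathbb N$, and $\varepsilon>0$. There is $C_0$ such that, for all small $\rho>0$, every map $\sigma$ from a compact set $P\subset\mathbb R^N$ into $X^{c-C_0\rho^n}\cap B(w,\rho)$ is homotopic to a constant within $X^c\cap B(w,\varepsilon)$.*

**Proof.** Put $\theta:=c-\bar\Phi(w)$. All constants below are independent of $\rho$, $P$, and $\sigma$. By Lemma 4 it suffices to deform $\sigma$, within $X^c\cap B(w,C\rho)$, into $X^{c-\theta_0}$ for some constant $\theta_0\in(0,\theta)$.

From a fixed recovery sequence for $w$, select a member $r$ with $\|r-w\|_1<\rho$ and $\Phi(r)<\bar\Phi(w)+\theta/10$. Put
$$H_v:=C_1\big(1+|v|^p+|\nabla v|^p+|r|^p+|\nabla r|^p\big),$$
where $C_1$ is large in terms of (2). The integrals of $H_v$ are bounded for $v\in X^c$.

*Step 1: removal of concentrations.* By Lemma 3 and contradiction, there are $\kappa,\mu>0$ with the following property for small $\rho$. If $v\in X^c\cap B(w,2\rho)$ and $|\Phi'(v)|_\rho\le\kappa$, then $\int_EH_v\,dx\le\theta/40$ whenever $|E|\le\mu$. Choose $\beta\in(0,1)$ such that $\|H_v-H_{v'}\|_1\le\theta/40$ for $v,v'\in X^c$ with $\|v-v'\|\le\beta$.

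A partition of unity gives a locally Lipschitz field $Y:X\to X_0$ such that $\|Y\|+\|Y\|_1/\rho\le1$ and $\Phi'Y\le0$ everywhere, and $\Phi'Y\le-\kappa/2$ where $|\Phi'|_\rho\ge\kappa$. Deform $\sigma$ by the flow of $Y$ for time $\beta$, and keep the name $\sigma$. The deformation stays in $B(w,2\rho)$ and does not raise $\Phi$.

Each trajectory either loses at least the energy $\kappa\beta/2$ or meets the set $\{|\Phi'|_\rho\le\kappa\}$. Put
$$\theta_1:=\min\{\kappa\beta/2,\theta/10\},\qquad P_1:=\{\tau\in P;\ \Phi(\sigma(\tau))\ge c-\theta_1\}.$$
Every $v\in\sigma(P_1)$ then satisfies
$$\int_EH_v\,dx\le\theta/20\quad\text{whenever }|E|\le\mu.\tag{8}$$

*Step 2: many cubes in which energy can be gained.* Let $v\in\sigma(P_1)$. Take a grid of cubes $Q$ of side $\ell:=L^2\rho$, with $L$ to be fixed. Let $\omega(x)$ be the distance from $x$ to the union of $\partial\Omega$ and the faces of the grid. Put
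$$\psi:=\pi(r-v,\omega),\qquad\psi_Q:=\psi\,1_Q\in W_0^{1,p}(\Omega;\mathbb R^m).$$
Then $|\psi|\le\min\{\ell,|r-v|\}$ and $|\nabla\psi|\le1+|\nabla(r-v)|$. The choice of $C_1$ gives $|F[r]|\le H_v$ and $|F[v+t\psi]|\le H_v$ for $0\le t\le1$.

One has $v+\psi=r$ outside $\{\omega<L\rho\}\cup\{|r-v|>L\rho\}$. This set has measure at most $C/L+CL\rho$, which is less than $\mu$ for a fixed large $L$ and small $\rho$. By (8), the gains $\gamma_Q:=\Phi(v)-\Phi(v+\psi_Q)$ satisfy
$$\sum_Q\gamma_Q=\Phi(v)-\Phi(v+\psi)\ge\Phi(v)-\Phi(r)-\theta/10\ge7\theta/10.$$

Let $M$ be a large constant. The cubes with $\int_{Q\cap\Omega}H_v\,dx\ge M\ell^n$ have total measure at most $C/M\le\mu$. By (8) they contribute at most $\theta/10$ to the sum. The cubes with $\gamma_Q\le\ell^n/M$ contribute at most $C/M\le\theta/10$. Each remaining cube contributes less than $2M\ell^n$. Hence at least $\theta/(4M\ell^n)$ cubes satisfy
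$$\max_{0\le t\le1}\Phi(v+t\psi_Q)<\Phi(v)+2M\ell^n,\qquad\Phi(v+\psi_Q)<\Phi(v)-\ell^n/M.\tag{9}$$

*Step 3: one cube at a time.* The inequalities (9) persist, with the same functions $\psi_Q$, under small changes of $v$ in $X$. Cover $P_1$ by finitely many closed cubes $T_i$ of a grid in $\mathbb R^N$, each meeting $P_1$, and let $2T_i$ be the concentric doubled cubes. By compactness, if this grid is fine enough, then for each $i$ there is one collection of at least $\theta/(4M\ell^n)$ functions $\psi_Q$, in distinct cubes $Q$, satisfying (9) for all $v\in\sigma(P\cap2T_i)$.

Each $2T_i$ meets at most $5^N-1$ others. Put $J:=\lfloor5^{-N}\theta/(4M\ell^n)\rfloor$. Successively in $i$, select $\psi_{i,1},\dots,\psi_{i,J}$ from the $i$th collection, avoiding the cubes $Q$ already used for indices $i'$ with $2T_{i'}\cap2T_i\ne\emptyset$. Take continuous $\lambda_i:\mathbb R^N\to[0,1]$, equal to 1 on $T_i$ and supported in $2T_i$. Define
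$$\sigma_t(\tau):=\sigma(\tau)+\sum_i\sum_{j=1}^J\min\{1,(tJ\lambda_i(\tau)-j+1)_+\}\,\psi_{i,j},\qquad0\le t\le1.$$

For given $(\tau,t)$ the non-zero summands lie in distinct cubes, so their effects on $\Phi$ add up. At most $5^N$ coefficients lie strictly between 0 and 1. Each coefficient equal to 1 lowers the energy by more than $\ell^n/M$. With $C_0:=2\cdot5^NML^{2n}$ it follows that
$$\Phi(\sigma_t(\tau))\le\Phi(\sigma(\tau))+C_0\rho^n<c,\qquad\|\sigma_t(\tau)-\sigma(\tau)\|_\infty\le\ell.$$
For $\tau\in P_1$ and $t=1$, at least $J$ coefficients equal 1, so $\Phi(\sigma_1(\tau))<c-J\ell^n/M$. For the other $\tau$, one has $\Phi(\sigma_1(\tau))<c-\theta_1+C_0\rho^n$. As $J\ell^n$ is bounded away from zero for small $\rho$, this gives the required $\theta_0$. □

Local information is assembled by a standard extension argument. Here $D^i$ is the closed unit ball of $\mathbb R^i$ and $S^{i-1}$ its boundary. For $i=0$, the existence of an extension means that the target is non-empty.

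**Lemma 7** (cf. Michael [12]). *Let $Z$ be a compact metric space. Let $U(z,\delta)\subset X$ increase with $\delta>0$ and satisfy $U(z',\delta)\subset U(z,\delta+\operatorname{dist}(z,z'))$. Suppose that for all $z$ and $\varepsilon$ there is $\delta$ such that every map $S^{i-1}\to U(z,\delta)$, $0\le i\le d$, extends to a map $D^i\to U(z,\varepsilon)$.*

*Then for each $\varepsilon$ there is $\delta$ with the following property. Let $P$ be a finite simplicial complex of dimension at most $d$, and $P_0$ a subcomplex. Let $\zeta:P\to Z$, not necessarily continuous, oscillate by at most $\delta$ on each simplex. Every map $f:P_0\to X$ with $f(\tau)\in U(\zeta(\tau),\delta)$ extends to $P$ with $f(\tau)\in U(\zeta(\tau),\varepsilon)$.*

**Proof.** By compactness, the $\delta$ in the hypothesis can be chosen independently of $z$. Put $\varepsilon_d:=\varepsilon$. Choose $\varepsilon_{i-1}\le\varepsilon_i/2$ so that $2\varepsilon_{i-1}$ is such a $\delta$ for $\varepsilon_i/2$, and set $\delta:=\varepsilon_{-1}$.

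Extend $f$ over the skeleta, with tolerance $\varepsilon_i$ on the $i$-skeleton. If $\Delta$ is an $i$-simplex outside $P_0$ and $\tau_0\in\Delta$, then $f(\partial\Delta)\subset U(\zeta(\tau_0),2\varepsilon_{i-1})$. So $f$ extends over $\Delta$ with values in $U(\zeta(\tau_0),\varepsilon_i/2)$. This set lies in $U(\zeta(\tau),\varepsilon_i)$ for every $\tau\in\Delta$. □

For $n\ge2$, let $\mathcal G$ be the Banach space of functions $g:\bar\Omega\times\mathbb R^m\to\mathbb R$ with $g(x,0)=0$ whose $u$-derivatives of orders $1,\dots,n-1$ are bounded and continuous. Its norm is the sum of the supremum norms of these derivatives. The integrand $F+g$ again satisfies (2)–(5). Its functional and sublevel sets are denoted by $\Phi_g$ and $X_g^c$.

Since $|\Phi_g(u)-\Phi_{g'}(u)|\le\|g-g'\|_{\mathcal G}\|u\|_1$, coercivity gives the following. For given $g$, $b$, and $\delta>0$, all $g'$ close to $g$ satisfy
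$$X_g^c\subset X_{g'}^{c+\delta}\subset X_g^{c+2\delta}\quad\text{for all }c\le b.\tag{10}$$

**Theorem 8.** *Let $n\ge2$, and let (2)–(5) hold. For each open interval $I$ there is a closed nowhere dense set $\mathcal E_I\subset\mathcal G$ such that every $g\notin\mathcal E_I$ has at least one of the following properties:*

(a) *the interval $I$ contains a critical value of $\Phi_g$;*

(b) *the inclusion $X_g^a\subset X_g^b$ is a homotopy equivalence for all $a<b$ in $I$.*

*For a residual set of $g$, this alternative holds for all open intervals simultaneously.*

**Proof.** Let $\mathcal N$ be the set of $g$ for which (a) fails, and let $\mathcal O$ be the interior of its closure. The set $\mathcal E_I:=\overline{\mathcal N}\setminus\mathcal O$ is closed and nowhere dense. It suffices to prove (b) for all $g\in\mathcal O$.

Open subsets of Banach spaces have the homotopy type of CW complexes [20]. By Whitehead's theorem it is enough to prove the following for every $d$.

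$(\mathrm C_d)$ *For all $g\in\mathcal O$, $a<b$ in $I$, and $0\le i\le d$, every map $(D^i,S^{i-1})\to(X_g^b,X_g^a)$ can be deformed into $X_g^a$, within $X_g^b$ and keeping the boundary fixed.*

The statement $(\mathrm C_{-1})$ is empty. Assume $(\mathrm C_{d-1})$.

*Step 1: reduction.* A given map $(D^d,S^{d-1})\to(X_g^b,X_g^a)$ takes its values in $(X_g^{b-2\delta},X_g^{a-2\delta})$ for small $\delta$. By (10), it suffices to deform it for the levels $a-\delta$, $b-\delta$ and for some $g'$ close to $g$. As $\mathcal N$ is dense in $\mathcal O$, we may assume $g\in\mathcal N\cap\mathcal O$. Absorbing $g$ into $F$, we may also assume $g=0$.

*Step 2: small spheres bound small discs.* Let $c\in I$, $w\in Z^c$, and $\varepsilon>0$. We claim that, for small $\rho$, every map
$$\sigma:S^j\to X^c\cap B(w,\rho),\qquad-1\le j\le d-1,$$
extends to a map $D^{j+1}\to X^c\cap B(w,\varepsilon)$. If $\bar\Phi(w)=c$, this follows from Lemma 5. Let $\bar\Phi(w)<c$. A recovery sequence settles the case $j=-1$, so let $j\ge0$.

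Put $\phi(t):=\sqrt{1+t^2}-1$ and
$$\Psi(u):=\rho^{n-1/2}\int_\Omega\phi(|u|/\rho)\,dx,\qquad\eta:=\rho^{n-1/2}|\Omega|\,\phi(1/|\Omega|).$$
Jensen's inequality shows that
$$\Psi(u)\ge\eta\quad\text{if }\|u\|_1\ge\rho.\tag{11}$$
If $v$ is continuous on $\bar\Omega$ and $\|v-w\|_1\le1$, then
$$\Psi(u-v)=\Psi(v)+\int_\Omega g_v(x,u)\,dx,\qquad\|g_v\|_{\mathcal G}+\Psi(v)\le C\rho^{1/2}.$$
Indeed, the $i$th $u$-derivative of $g_v$ is of order $\rho^{n-1/2-i}$, and $\Psi(v)\le\rho^{n-3/2}\|v\|_1$. Both $\mathcal O$ and $I$ are open. For small $\rho$, the hypothesis $(\mathrm C_{d-1})$ therefore applies to all these functionals $\Phi+\Psi(\cdot-v)$, at all levels in $[c-2\eta,c]$.

Put $J_\tau:=\Phi+\Psi(\cdot-\sigma(\tau))$. We construct $h:S^j\times[0,1]\to X$ with
$$h(\tau,0)=\sigma(\tau),\qquad J_\tau(h(\tau,t))<c,\qquad J_\tau(h(\tau,1))<c-\eta.\tag{12}$$
Let $a_0:=c-2\eta$, and choose $b_0<c$ larger than both $a_0$ and $\max\Phi\circ\sigma$. Choose $\mu>0$ with $2d\mu<\min\{c-b_0,\eta\}$. Since $\Psi$ is Lipschitz on $L^1$, a fine triangulation of $S^j$ has the following property. For each simplex $\Delta$ there is a continuous function $v_\Delta$ as above such that $J_\Delta:=\Phi+\Psi(\cdot-v_\Delta)$ satisfies $|J_\Delta-J_\tau|<\mu$ on $X$ for all $\tau\in\Delta$.

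Define $h$ inductively so that, over the $i$-skeleton,
$$J_\tau(h(\tau,t))<b_0+2(i+1)\mu,\qquad J_\tau(h(\tau,1))<a_0+2(i+1)\mu.$$
For an $i$-simplex $\Delta$, the map $h$ is already given on the $i$-disc $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. There $J_\Delta\circ h<b_0+(2i+1)\mu$, and on the boundary of this disc $J_\Delta\circ h<a_0+(2i+1)\mu$. As $i\le d-1$, the deformation provided by $(\mathrm C_{d-1})$ extends $h$ to $\Delta\times[0,1]$ with the required bounds. This proves (12).

The homotopy $h$ may go far from $w$, so its distant part must be replaced. Consider the closed sets
$$A_0:=\{t=0\}\cup\{\Phi(h(\tau,t))\ge c-\eta/2\},$$
$$A_1:=\{t=1\}\cup\{\|h(\tau,t)-\sigma(\tau)\|_1\ge\rho\}.$$
By (11) and (12), one has $\Phi\circ h<c-\eta$ and $t>0$ on $A_1$. Thus $A_0$ and $A_1$ are disjoint, and $h(A_0)\subset X^c\cap B(w,2\rho)$.

Let $P$ be the closure of $(S^j\times[0,1])\setminus(A_0\cup A_1)$, regarded as a subset of $\mathbb R^{d+1}$. On $P$, the map $h$ takes values in $B(w,2\rho)$ and satisfies $\Phi\circ h\le c-\eta/2$. Since $\eta/\rho^n\to\infty$, Lemma 6 applies for small $\rho$. It gives a homotopy $k:P\times[0,1]\to X^c\cap B(w,\varepsilon)$ from $h|_P$ to a constant $z$.

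Take a continuous $q:S^j\times[0,1]\to[0,1]$ equal to 0 on $A_0$ and to 1 on $A_1$. The map which equals $h$ on $A_0$, $k(\cdot,q(\cdot))$ on $P$, and $z$ on $A_1$ is continuous. It is a homotopy from $\sigma$ to $z$ within $X^c\cap B(w,\varepsilon)$. The claim is proved.

*Step 3: lowering a disc.* Let $f:(D^d,S^{d-1})\to(X^b,X^a)$. Let $c<b$ be the infimum of $\max\Phi\circ f'$ over the maps $f'$ homotopic to $f$ in $X^b$ with fixed boundary. We must show that $c<a$. Suppose $c\ge a$, so that $c\in I$, and take a minimizing sequence $f_k$.

By coercivity and lower semi-continuity, there are $\zeta_k:D^d\to Z^c$, not necessarily continuous, with $\sup\|f_k-\zeta_k\|_1\to0$. On sufficiently fine triangulations, their oscillations on simplices tend to zero. By Step 2, Lemma 7 applies to $Z^c$ with the $L^1$-metric and to $U(z,\delta):=X^c\cap B(z,\delta)$. For large $k$ it gives maps $f_k':D^d\to X^c$ which agree with $f$ on $S^{d-1}$ and satisfy $\sup\|f_k'-\zeta_k\|_1\to0$.

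By Lemma 4, Lemma 7 also applies in dimension $d+1$ to $U(z,\delta):=X^{c+\delta}\cap B(z,\delta)$. Use it on $D^d\times[0,1]$, with boundary data $f_k$ at the bottom, $f_k'$ at the top, and $f$ on the side. For large $k$ it shows that $f_k'$ is homotopic to $f_k$ in $X^b$ with fixed boundary. Since $\max\Phi\circ f_k'<c$, this contradicts the definition of $c$. Thus $(\mathrm C_d)$ holds.

For the last assertion, remove the sets $\mathcal E_I$ for all intervals with rational endpoints. Any compact subinterval of an open interval lies in a rational open subinterval. □

**Remark 9.** Suppose in addition that $F$ is $C^1$ in all variables and $|F_x|\le C(1+|u|^p+|s|^p)$. Then Theorem 8 remains true if solutions for $F+g$ are also required to be stationary under inner variations:
$$\int_\Omega\Big(\big\langle\nu_x,\,F_s\cdot(s\nabla\xi)-F\operatorname{div}\xi-F_x\cdot\xi\big\rangle+g_u\cdot(\nabla u\,\xi)\Big)dx=0\quad\text{for all }\xi\in C_c^\infty(\Omega;\mathbb R^n).$$

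To see this, note that the notion of solution enters only through Lemma 5. Let $N(v)\xi$ denote the left-hand side for the pair $(v,\delta_{\nabla v})$. In the proof of that lemma, replace $\Phi_g'$ by $(\Phi_g',N)$ and take weak* limits, using the $C^1$-norm for $\xi$. The sequences involved lose no energy in the limit, so $|\nabla v_k|^p$ is equi-integrable by (2), and $N$ passes to the limit. Separation now gives a pair $(\varphi,\xi)$.

Let $\Theta_t$ be the flow of $\xi$, and replace the translation by $T_tv:=(v+t\varphi)\circ\Theta_t$. For small $t$, and for $v$ in a small set $X_g^{c+\varepsilon}\cap B(w,\varepsilon)$,
$$\frac{d}{dt}\Phi_g(T_tv)=\Phi_g'(T_tv)(\varphi\circ\Theta_t)+N(T_tv)\xi\le-1.$$
Since $T_tB(w,\delta)\subset B(T_tw,2\delta)$, the proof ends as before.

Now let $P$ be a finite simplicial complex, $P_0$ a non-empty subcomplex, and $f_0:P_0\to X$. The number
$$c:=\inf\big\{\max_P\Phi\circ f;\ f:P\to X,\ f|_{P_0}=f_0\big\}$$
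is called a *minimax value* if $c>\max\Phi\circ f_0$. This includes mountain pass and linking values.

**Corollary 10.** *Let $n\ge2$, and let (2)–(5) hold.*

(i) *For a residual set of $g\in\mathcal G$, every minimax value of $\Phi_g$ lies in the closure of the set of critical values. In particular, either it is a critical value or there are infinitely many solutions.*

(ii) *Let $c$ be a minimax value of $\Phi$ itself, and let $\varepsilon>0$. There is a pair with $|\tilde\Phi(u,\nu)-c|<\varepsilon$ which satisfies (7), and which satisfies (6) with right-hand side $\int f\cdot\varphi\,dx$ for some $f$ with $\|f\|_\infty<\varepsilon$.*

(iii) *If $\bar\Phi$ has two strict local minimizers in the $L^1$-topology, then $\Phi_g$ has at least three solutions for all $g$ in an open dense subset of a neighborhood of zero.*

**Proof.** Alternative (b) of Theorem 8 cannot hold in an interval around a minimax value. Otherwise an almost optimal map could be deformed below that value, keeping it fixed on $P_0$. This proves (i).

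By (10), minimax values persist and depend continuously on $g$. Apply (i) to a small $g$ and put $f:=-g_u(x,u(x))$. This proves (ii).

For (iii), let $u_1,u_2$ be the minimizers, with $\bar\Phi(u_1)\ge\bar\Phi(u_2)$. By compactness of the sets $Z^c$, there are disjoint closed $L^1$-balls $B_i$ about $u_i$ with $\inf_{\partial B_i}\bar\Phi>\bar\Phi(u_i)$. For small $g$, the relaxed functional $\bar\Phi_g$ has a minimizer in the interior of each $B_i$. With a measure satisfying (7), this minimizer is a solution, because translating the pair by $t\varphi$ gives (6). Its energy is close to $\bar\Phi(u_i)$.

Sufficiently late members of recovery sequences for $u_1$ and $u_2$ define a mountain pass value $c\ge\inf_{\partial B_1}\bar\Phi>\bar\Phi(u_1)$. Theorem 8, applied to a short interval around $c$, gives the third solution. □

Without perturbation, the level $c$ is attained under the weaker conditions of Demoulini [4]. These consist of (6) and, for a.a. $x$,
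$$\operatorname{supp}\nu_x\subset\{s;\ F(x,u(x),s)=F^{qc}(x,u(x),s)\},\tag{13}$$
$$\langle\nu_x,F_s\cdot s\rangle=\langle\nu_x,F_s\rangle\cdot\nabla u(x).\tag{14}$$

**Theorem 11.** *Let $m,n\ge1$, and let (2)–(5) hold. Every minimax value $c$ of $\Phi$ is the energy of a pair satisfying (6), (13), and (14). If $m=1$ or $n=1$, this pair is a solution.*

**Proof.** Put $a:=\max\Phi\circ f_0<c$. Given $\varepsilon>0$, take an admissible $f$ with $\max\Phi\circ f<c+\varepsilon$. Give $Z:=f(P)$ the metric $\|z-z'\|_1+|\bar\Phi(z)-\bar\Phi(z')|$. By Lemma 4, Lemma 7 applies to a fine subdivision of $P$, with $\zeta:=f$ and
$$U(z,\delta):=X^{\max\{\bar\Phi(z),a\}+\delta}\cap B(z,\delta).$$
It gives an admissible $f'$, uniformly as close to $f$ in $L^1$ as desired, with $\Phi\circ f'<\max\{\bar\Phi\circ f,a\}+\varepsilon$. By compactness of $Z$ and lower semi-continuity, we can also ensure $\bar\Phi\circ f'\ge\bar\Phi\circ f-\varepsilon$. Hence
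$$\Phi\circ f'<c+2\varepsilon,\qquad\Phi\circ f'<\max\{\bar\Phi\circ f',a\}+2\varepsilon.$$

Let $\varepsilon\to0$. The quantitative minimax principle [21, Theorem 2.8] gives points $v_k$ with $\Phi(v_k)\to c$ and $\Phi'(v_k)\to0$, whose $W^{1,p}$-distance from the images of these maps tends to zero. Since $\Phi$ and $\bar\Phi$ are Lipschitz on bounded sets and $a<c$, also $\bar\Phi(v_k)\to c$.

A subsequence generates a pair $(u,\nu)$. By Lemma 3, with $\rho_k:=\|v_k-u\|_1+1/k$, we may assume that $|\nabla v_k|^p$ is equi-integrable. Then
$$\int_\Omega\langle\nu_x,F\rangle\,dx=c=\int_\Omega\langle\nu_x,F^{qc}\rangle\,dx,$$
which gives (13). Testing $\Phi'(v_k)$ with $\varphi\in X_0$ gives (6). Testing it with $\chi(v_k-u)$, $\chi\in C_c^\infty(\Omega)$, gives (14).

For $m=1$, the last assertion is Mach's equivalence [3, Theorem 8]. The following argument covers both cases. The envelope $F^{qc}$ is convex in $s$, and $F_s$ is its subgradient at every contact point. By (13),
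$$F(x,u,s)\le F^{qc}(x,u,\nabla u)+F_s(x,u,s)\cdot(s-\nabla u)\quad\text{on }\operatorname{supp}\nu_x.$$
Integration and (14) give (7). □

## 3. Examples

The first example shows that, for systems, neither the Palais–Smale condition nor Mach's equivalence is available. It uses a torus of matrices due to Šverák (cf. Ref. [22, Section 13]), and no novelty is claimed for this loss of compactness. The second example uses Theorem 8 in all dimensions.

**Example 12.** Let $n=2$, $\mathbb R^m=\mathbb C^3$, $\Gamma=\partial\Omega$, and $u_D=0$. Write $s=(s_1,s_2,s_3)$ with $s_j\in\mathbb C^2$, taking indices modulo 3. Put
$$k_j:=\big(\cos\tfrac{2\pi j}3,\sin\tfrac{2\pi j}3\big),\qquad a_j:=s_j\cdot k_j,\qquad b_j:=\tfrac2{\sqrt3}\det(s_j,s_{j+1}),$$
$$F(s):=|s|^2+|s|^4+7\sum_{j=1}^3|2b_j-3\bar a_{j+2}|^2.$$
The function $F-|s|^2$ is polyconvex, and (2)–(5) hold with $p=4$.

At $s^0:=(k_1,k_2,k_3)$ one has $a_j=b_j=1$, $F=33$, and $\sum db_j=2\sum da_j$. Consequently
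$$dF=(2+12-14)\operatorname{Re}\sum_jda_j=0.$$
The integrand is invariant under $s_j\mapsto\omega_js_j$ if $|\omega_j|=1$ and $\omega_1\omega_2\omega_3=1$. Since $k_1+k_2+k_3=0$, the maps with components $e^{iNk_j\cdot x}/(iN)$ satisfy $F=33$ and $F_s=0$ at every point.

Cut these maps off in a boundary layer of width $1/N$. As $N\to\infty$, they form a Palais–Smale sequence at the level $33|\Omega|$ which converges weakly to zero. The resulting pair $(0,\nu)$ satisfies (6), (13), and (14). It violates (7), because $F^{qc}(0)=0$.

**Example 13.** Let $n\ge2$, $\Gamma=\partial\Omega$, $u_D=0$, and
$$F(u,s)=W(s)-|u|^q,\qquad1<q<p.$$
Assume that $W\ge0$ is even, is of class $C^1$, satisfies (2)–(4), and has $W^{qc}(s)=o(|s|^q)$ as $s\to0$. The last condition holds for the vectorial form $(|s|^2-1)^2-|u|^2$ of Mach's Example 12. It also holds whenever $W$ is $C^2$, $W(0)=0$, and $q<2$.

We show that *for every $j$, the functional $\Phi_g$ has at least $j$ critical values for all $g$ in an open dense subset of a neighborhood of zero.* The neighborhood depends on $j$, and $g$ need not be even.

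For $a<0$, let $\iota(a)$ be the supremum of the $i\ge-1$ for which an odd map $S^i\to X^a$ exists. The set $Z^a$ is compact in $L^1$ and does not contain zero. So some continuous linear map into a finite-dimensional space does not vanish on it, and $\iota(a)$ is finite by the Borsuk–Ulam theorem.

On the other hand, let $Z$ be a small sphere about zero in a finite-dimensional subspace of $C_c^\infty(\Omega;\mathbb R^m)$. Then $c:=\max_Z\bar\Phi<0$. Apply Lemma 7 with $U(z,\delta):=X^{c+\delta}\cap B(z,\delta)$ and a fine symmetric triangulation. In its proof, treat one simplex of each antipodal pair and extend by oddness. This gives an odd map of the sphere into $X^0$. Thus $\iota(a)\to\infty$ as $a\uparrow0$.

Hence there are infinitely many disjoint open intervals $I\subset(-\infty,0)$, each containing levels $a<b$ with $i:=\iota(b)>\iota(a)$. It suffices to show that, for each such $I$, alternative (b) of Theorem 8 fails for all small $g$.

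Choose $\delta>0$ such that $a':=a-2(i+1)\delta$ and $b+2(i+1)\delta$ belong to $I$. If (b) held for a sufficiently small $g$, then (10) would give the following for $0\le l\le i$. Every $l$-disc in $X^{b+2l\delta}$ with boundary in $X^{a'+2l\delta}$ can be deformed into $X^{a'+2(l+1)\delta}$, within $X^{b+2(l+1)\delta}$ and with fixed boundary. Apply this over the skeleta to an odd map $S^i\to X^b$, as in the construction of (12), again treating antipodal simplices together. The result is an odd map $S^i\to X^a$, which contradicts $\iota(a)<i$.

If $W$ is quasiconvex, Lemma 2 shows that these critical values belong to weak solutions of the Euler–Lagrange system.
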